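# Limits of Learning by Selection in Mixing Markov Decision Processes with Undiscounted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to solve a Markov decision process (MDP) is to give each policy a random walk of $T$ steps, score the walks, and keep the winner. For an example with $N$ states, Saul and Singh bounded the loss of this procedure by a curve that decays as $\alpha^{-2/3}$, where $\alpha=T/N$. We ask how far the exponent can be raised by changing the score, sharing samples between walks, or repeating walks. We treat two-action MDPs with transition probabilities at least of order $1/N$, nearly uniform stationary distributions, and uniformly drawn mean rewards. Their example is one of these. If all walks draw on the same stacks of samples, the expected loss is $O(1/\alpha)$. We prove a matching lower bound when the rewards have Bernoulli noise, independent across states, and affect a constant fraction of the decisions. It covers every rule with one walk per policy whose score is monotone or whose sharing is tree-like, although such a rule may see exponentially many samples. With $e^{\kappa N}$ walks per policy and $\kappa\le1$, the bound becomes $\Omega(1/(\alpha+\kappa^2\alpha^2))$. For the example with noisy rewards this is attained as $N\to\infty$, for large $\alpha$ and all $\kappa$ outside a logarithmic window.

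## 1 Introduction

When a Markov decision process is too large to solve exactly, its policies are often compared by simulation. Each candidate is run for a while, and the one that did best is adopted. The learning curve of such a method gives the shortfall in return as a function of the length $T$ of a run.

Saul and Singh [17] studied this curve for the Gibbs algorithm, which evaluates all $2^N$ policies of a two-action MDP by independent walks and outputs the one with the highest empirical return. Following Haussler et al. [7], they took the thermodynamic limit, where $N$ and $T$ grow with $\alpha=T/N$ fixed. For their EXPLORE/MINE example they bounded the loss by a curve that decays as $\alpha^{-2/3}$.

There are three natural ways to try to do better. The empirical return can be replaced by another score, such as one that penalizes variance. The walks can share their samples, so that errors cancel in comparisons. Finally, each policy can be run many times. We call any such method a *selection rule*, provided that its runs are planned in advance and each is scored on its own rewards.

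We obtain three results for a class of rapidly mixing MDPs with uniformly drawn mean rewards, which contains the example.

1. If the walks share one stack of samples for each state and action, the Gibbs algorithm has loss $O(1/\alpha)$. This includes the original example, whose rewards are noiseless.
2. Suppose that the rewards have Bernoulli noise, independent across states, and affect a constant fraction of the decisions. Then a selection rule with a monotone score or tree-like sharing, and with $e^{\kappa N}$ runs per policy for $\kappa\le1$, has loss $\Omega(1/(\alpha+\kappa^2\alpha^2))$. Thus the best exponent for these rules with one run per policy is exactly 1. With no condition on the score or the sharing, the exponent is at most 2 for bounded $\kappa$.
3. In the example with noisy rewards, repeated runs attain loss $O(1/(\kappa\alpha)^2)$ in the thermodynamic limit, for large $\alpha$ and $\alpha^{-1/2}\ln^2\alpha\le\kappa\le1$.

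Shared samples were used for policy search by Kearns, Mansour and Ng [11] and by Ng and Jordan [14]; see also [10]. Their guarantees rest on uniform convergence and give square-root rates. Faster rates under margin conditions originate in classification [13]. They are known for learners that estimate action values [6, 9], with matching lower bounds in [18]. The minimax cost of solving an MDP from nonadaptive samples is now known up to constants [19].

Those lower bounds count the total number of samples, and so they are empty here. The Gibbs algorithm observes $2^NT$ steps, enough to determine every mean reward almost exactly. Our lower bound concerns the act of selection: choosing the best of exponentially many walks gives only the rate associated with the $\alpha$ samples per state in *one* walk.

The proof has two parts. To decide a close case reliably, the winner must have drawn unusually favorable samples at that state. However, a winner that is nearly optimal comes from a small set of policies, and such a set cannot supply much luck. The first part is related to the analysis of "report noisy max" [5] and of private selection [12, 15]. The second uses a standard entropy bound on selection bias [3, 16]. Communication bounds for distributed estimation [2] are similar in spirit, but they assume that the parties hold independent samples.

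Section 2 defines the MDPs and the rules. Section 3 bounds the entropy of the nearly optimal policies. Section 4 shows that luck is necessary and computes its cost. Section 5 derives the learning curves, and section 6 lists what remains open. The construction for repeated runs is in the appendix.

## 2 Markov Decision Processes

### 2.1 Background

There are $N\ge2$ states and two actions, so a policy is a string $\pi=(a_1,\dots,a_N)\in\{0,1\}^N$. Action $a$ leads from state $i$ to state $j$ with a fixed probability $p^a_{ij}$. Action 0 pays a fixed reward $\bar r_i\in[0,1]$. Action 1 has mean reward $r_i$. The $r_i$ are drawn independently and uniformly from $[0,1]$ and are hidden from the learner.

The rewards are *exact* if action 1 pays $r_i$. They are *noisy* if it pays 1 with probability $r_i$ and 0 otherwise, independently of the transition.

Let $P^\pi$, $\phi^\pi$ and $R^\pi$ be the transition matrix, stationary distribution and mean rewards of $\pi$. Its value is $v^\pi=\sum_i\phi_i^\pi R_i^\pi$. An asterisk marks the optimal policy. We assume throughout that, for some $0<\delta\le1/2$,

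$$p^a_{ij}\ge\frac{\delta}{N}\quad\text{and}\quad\phi^\pi_i\le\frac1{\delta N}\qquad\text{for all }i,j,a,\pi.\tag{1}$$

The first inequality also gives $\phi_i^\pi\ge\delta/N$. We always take $\alpha=T/N\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $\delta$ and may change from line to line.

**Thresholds.** Fix a state $i$ and the means $r_j$ for $j\ne i$. Let $V_a$ be the best value among policies with $a_i=a$. Then $V_0$ does not depend on $r_i$. As a function of $r_i\in\mathbb R$, the value $V_1$ is a maximum of affine functions with slopes at least $\delta/N$. Hence $V_1=V_0$ at a unique point $r_i=\theta_i$, which depends only on the other means. The *margin* $x_i=|r_i-\theta_i|$ satisfies

$$|V_1-V_0|\ge\delta x_i/N.\tag{2}$$

Almost surely every margin is positive, and then $a_i^*=1$ exactly when $r_i>\theta_i$.

If no threshold lay in $[0,1]$, there would be nothing to learn. For the lower bound only, we therefore assume that

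$$\frac1N\sum_i\Pr[\delta\le\theta_i\le1-\delta]\ge\delta.\tag{3}$$

### 2.2 Learning by selection

Noisy rewards are generated by coins. Each state $i$ has an unlimited supply of coins of bias $r_i$, and all coins are independent given $r=(r_1,\dots,r_N)$. A *selection rule* has three parts.

- **Runs.** There is a fixed list of runs. Run $k$ evaluates a policy $\pi^k$, and no policy has more than $e^{\kappa N}$ runs. Thus $\kappa=0$ allows one run per policy.
- **Plan.** A random plan, independent of $r$ and the coins, gives each run a path $i_1,\dots,i_T$. Taken alone, the path of run $k$ is a Markov chain with matrix $P^{\pi^k}$. The joint law of the paths is arbitrary. Whenever a run takes action 1 at state $i$, the plan specifies which coin of that state it reads. No run reads a coin twice, but different runs may read the same coin.
- **Scores.** The score of a run is any function of the plan and of the values of the coins that this run reads. The function may differ between runs and may use the transition probabilities.

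The winner $K$ is the run with the highest score. Ties are broken by an ordering included in the plan. The rule outputs $\hat\pi=\pi^K$, and its *loss* is

$$\epsilon=\mathrm E\,[v^*-v^{\hat\pi}],$$

averaged over the means, the plan and the coins.

A rule is *monotone* if each score is nondecreasing in each coin. It is *tree-like* if any two runs that read the same coin have previously read the same coins of that state, in the same order. The empirical return gives a monotone rule under any sharing. Independent walks and trajectory trees [11] give tree-like rules under any score. The Gibbs algorithm has both properties.

**Shared stacks.** We also use the stack representation of a Markov chain [4]. For each pair $(i,a)$, prepare a stack of independent cards, each showing a reward and a next state. Each policy gets one walk, from a start state independent of $r$ and the cards. On its $m$th visit to state $i$, the walk of $\pi$ reads the $m$th card of stack $(i,a_i)$.

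The *stacked Gibbs algorithm* outputs the policy with the highest empirical return $\hat v^\pi$. Each $\hat v^\pi$ has the same distribution as in the Gibbs algorithm; only their joint law changes. The algorithm is defined for both exact and noisy rewards. With noisy rewards it is a monotone, tree-like rule with $\kappa=0$.

### 2.3 Example

In the EXPLORE/MINE MDP [17], action 0 pays nothing and jumps to a uniformly random state. Action 1, mining, stays in place with probability $\Delta\in(0,1)$ and otherwise jumps in the same way. With $\mu^\pi=\frac1N\sum_ia_i$, one has

$$\phi_i^\pi=\frac{1-\Delta+\Delta a_i}{N(1-\Delta+\Delta\mu^\pi)},\qquad v^\pi=\frac{\frac1N\sum_ia_ir_i}{1-\Delta+\Delta\mu^\pi}.\tag{4}$$

Mining an additional state $i$ replaces $v^\pi$ by a weighted average of $v^\pi$ and $r_i/\Delta$. Hence $\theta_i=\Delta V_0\le\Delta$. Also $V_0\ge\frac1N\sum_{j\ne i}r_j$, which is at least $1/4$ with probability at least $1/2$. So conditions (1) and (3) hold with $\delta=\min(1-\Delta,\Delta/4)$.

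## 3 Policy space

We first relate the value of a policy to its mistakes. For every policy $\pi$ and every function $f$ on states with $0\le f\le1$, there is a function $G$ such that

$$G-P^\pi G=f-\phi^\pi f,\qquad0\le G\le1/\delta.\tag{5}$$

Here $\phi^\pi f$ is the stationary mean of $f$. To see this, write $P^\pi=\delta J+(1-\delta)Q$, where $J$ has all entries $1/N$ and $Q$ is stochastic. Put $G=\sum_{t\ge0}(1-\delta)^tQ^tf$. Then $G-P^\pi G=f-\delta JG$. The last term is constant, and averaging over $\phi^\pi$ identifies it.

Let $h$ solve (5) for $\pi^*$ and $f=R^*$. Then, for every $\pi$,

$$v^*+h-R^\pi-P^\pi h=g^\pi,\qquad g_i^\pi=g_i\,\mathbf 1[a_i\ne a_i^*],\tag{6}$$

where the numbers $g_i\le2/\delta$ do not depend on $\pi$. Averaging over $\phi^\pi$ gives the familiar identity

$$v^*-v^\pi=\phi^\pi g^\pi.\tag{7}$$

Apply this to the policy that errs only at state $i$. By (1) and (2), $g_i\ge\delta^2x_i$. It follows that every policy satisfies

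$$v^*-v^\pi\ge\frac{\delta^3}{N}D(\pi),\qquad D(\pi)=\sum_{i:\,a_i\ne a_i^*}x_i.$$

We write $\eta=\mathrm E\,D(\hat\pi)/N$, so that

$$\eta\le\epsilon/\delta^3.\tag{8}$$

**Entropy.** Since $\theta_i$ is independent of $r_i$, each margin has density at most 2. Thus few mistakes are cheap, and few policies have small $D(\pi)$. The next lemma uses this to bound the bias that selection can introduce.

**Lemma 1.** *Suppose that each run has a bounded random variable $Y_k$ with $\mathrm E[e^{Y_k}\mid r]\le1$. Then $\mathrm E\,Y_K\le N(\kappa+3\sqrt\eta)$. Moreover, the number $d(\hat\pi)$ of states at which $\hat\pi$ errs has mean at most $3N\sqrt\eta$.*

*Proof.* For any $\beta>0$,

$$\mathrm E\big[e^{Y_K-\beta D(\hat\pi)}\mid r\big]\le\sum_ke^{-\beta D(\pi^k)}\le e^{\kappa N}\prod_i(1+e^{-\beta x_i}).$$

Take logarithms, apply Jensen's inequality, and use $\mathrm E\ln(1+e^{-\beta x_i})\le2/\beta$. This gives $\mathrm E\,Y_K\le N(\kappa+\beta\eta+2/\beta)$.

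Similarly, $d(\pi)\le\beta D(\pi)+\#\{i:x_i\le1/\beta\}$, so $\mathrm E\,d(\hat\pi)\le N(\beta\eta+2/\beta)$. The infimum of $\beta\eta+2/\beta$ is at most $3\sqrt\eta$. ∎

## 4 Estimation errors

We use two inequalities of Hoeffding [8]. If $\xi$ has mean zero and lies in an interval of length $2\ell$, then $\mathrm E\,e^{\psi\xi}\le e^{\psi^2\ell^2/2}$. For $n$ independent variables of this kind, the probability that some partial sum exceeds $t>0$ is at most $e^{-t^2/(2n\ell^2)}$.

### 4.1 Large deviations

We need to control the visits of a walk uniformly in $N$ and $T$. As in [17], we use a transfer matrix.

**Lemma 2.** *Let $0\le f\le1$, and let $S=\sum_{t=1}^Tf(i_t)$ along a walk of $\pi$. For $|\psi|\le\delta/2$,*

$$\mathrm E\exp\!\Big[\Big(\psi-\frac{2\psi^2}{\delta}\Big)S-\psi T\,\phi^\pi f\Big]\le2.\tag{9}$$

*Proof.* Take $G$ from (5) and put $V=1+\psi G$. Then $V\ge1/2$ and $\max V\le2\min V$. Let $\psi'=\psi-2\psi^2/\delta$. The ratio $\psi/V=\psi-\psi^2G/V$ lies in $[\psi',\psi]$, so

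$$\frac{P^\pi V}{V}=1+\frac{\psi}{V}(\phi^\pi f-f)\le\exp(\psi\,\phi^\pi f-\psi'f).$$

Thus the matrix with entries $e^{\psi'f(i)}P^\pi_{ij}$ maps $V$ to at most $e^{\psi\phi^\pi f}V$. Iterating $T$ times proves (9). ∎

Let $n_i$ be the number of visits to state $i$, and put $n_0=2\alpha/\delta$. Take $\psi=\delta/4$ and let $f$ indicate a set of states $U$. By (1) and (9),

$$\mathrm E\exp\Big[\frac\delta8\sum_{i\in U}(n_i-n_0)\Big]\le2.$$

Summing over the subsets $U$ of a fixed nonempty set $W$ gives

$$\mathrm E\exp\Big[\frac\delta8\sum_{i\in W}(n_i-n_0)_+\Big]\le4^{|W|}.\tag{10}$$

This also holds when $W$ is empty.

### 4.2 Lucky runs

For the rest of this section the rewards are noisy. Fix a state $i$. Condition on the plan and on the means and coins of all other states. We compare two values $0<s'<s<1$ of $r_i$, with corresponding laws $\Pr_{s'}$ and $\Pr_s$. Let $A$ be the event that the winner takes action 1 at $i$.

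For a string $y$ of coin values, let $\Lambda(y)=\Pr_{s'}(y)/\Pr_s(y)$. Consider a run whose policy takes action 1 at $i$. We use two definitions of its being *lucky at $i$*.

- **(L1)** Some initial segment $y$ of the coins it reads at $i$ has $\Lambda(y)<1/2$.
- **(L2)** It visits $i$ more than $s/(2(s-s'))$ times.

A run whose policy takes action 0 at $i$ is never lucky there.

**Lemma 3.** *For every monotone or tree-like rule under (L1), and for every rule under (L2),*

$$\Pr\nolimits_s[A\text{ occurs and }K\text{ is not lucky at }i]\le2\Pr\nolimits_{s'}[A].\tag{11}$$

The total number of coins read at state $i$ does not enter this inequality.

*Proof.* The runs that take action 0 at $i$ have fixed scores. Say that a run taking action 1 *succeeds* if it beats all of them. Success depends only on that run's own coins at $i$, and $A$ is the event that some run succeeds.

*Monotone rules.* Fix a run $k$ that takes action 1, and fix the values $y$ of its coins at $i$. Its score is now determined, so $\{K=k\}$ is a decreasing event in the remaining coins. Hence $\Pr_s[K=k\mid y]\le\Pr_{s'}[K=k\mid y]$. If $y$ does not make the run lucky, then also $\Pr_s(y)\le2\Pr_{s'}(y)$. Multiply these inequalities, and sum over $k$ and such $y$.

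*Tree-like rules.* The coins read at $i$ form a finite tree below an artificial root. The parent of a coin is the coin read just before it. Each run reads a path from the root and ends at some node.

Fix a node $u$ and the values $y$ on the path to $u$, including $u$. Consider the runs that end at or below $u$. Let $F'$ be the conditional probability under $s'$ that one of them succeeds. Let $F$ be the conditional probability under $s$ that one of them succeeds without being lucky. We prove by induction from the leaves that

$$F\le2\Lambda(y)F'.\tag{12}$$

If $\Lambda(y)<1/2$, all these runs are lucky and $F=0$. Otherwise put $q=1/(2\Lambda(y))\le1$. If a run ending at $u$ succeeds, then $F'=1$ and (12) holds.

In the remaining case, let $f_j$ and $f_j'$ be the corresponding probabilities for the $j$th child of $u$. They are averaged over the value of that child's coin under $s$ and $s'$, respectively. Since $\Lambda$ is multiplicative, the induction hypothesis gives $f_j'\ge qf_j$. Different subtrees contain different coins, so

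$$F'=1-\prod_j(1-f_j')\ge1-\prod_j(1-qf_j)\ge q\Big[1-\prod_j(1-f_j)\Big]=qF.$$

For the second inequality, take independent events of probabilities $f_j$ and retain each independently with probability $q$. If any occurs, the first to occur is retained with probability $q$. This proves (12). At the root $\Lambda=1$, and (11) follows.

*Arbitrary rules.* Draw the coins under $s$. Change each 1 to 0 independently with probability $(s-s')/s$, which produces coins of bias $s'$. If the original winner is not lucky in the sense of (L2), its coins are unchanged with probability at least $1/2$. If it succeeded before, it then succeeds again. ∎

### 4.3 The cost of luck

We now show that a given run is unlikely to be lucky at many close decisions. Set

$$x_{\max}=\frac{\delta}{2\sqrt\alpha}\ \text{ under (L1)},\qquad x_{\max}=\frac{\delta^2}{16\alpha}\ \text{ under (L2)}.\tag{13}$$

Fix $0<x_{\min}\le x_{\max}$, and let

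$$W=\{i:\ \delta\le\theta_i\le1-\delta,\quad x_{\min}\le r_i-\theta_i\le x_{\max}\}.$$

At each $i\in W$, define luck using $s=r_i=\theta_i+x_i$ and its reflection $s'=\theta_i-x_i$. Both lie in $[\delta/2,1-\delta/2]$. The *total luck* of run $k$ is

$$H_k=\sum_{i\in W}w(x_i)\,\mathbf 1[k\text{ is lucky at }i],\qquad w(x)=\frac{\delta^3}{512}\cdot\frac1{x(1+\alpha x)}.\tag{14}$$

The weight reflects two ways of being lucky. Favorable coins in about $\alpha$ visits have a large deviation cost of order $1/(\alpha x^2)$. Making about $1/x$ visits has a cost of order $1/x$.

**Lemma 4.** *Under either definition, every run satisfies $\mathrm E[e^{H_k}\mid r]\le16^{|W|}$.*

*Proof.* Condition on $r$ and the plan. Consider a state $i\in W$ with margin $x$, which run $k$ visits $n$ times. Let $p$ be the probability that the run is lucky there. We claim that

$$e^{w(x)}p\le\exp\Big[1+\frac\delta8(n-n_0)_+\Big].\tag{15}$$

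We may assume that $p>0$, and hence that $n\ge1$.

Under (L2), luck requires $n>\delta/(4x)\ge2n_0$. Then $\frac\delta8(n-n_0)\ge\delta^2/(64x)\ge w(x)$, which proves (15).

Under (L1), put $\ell=4x/\delta$. Each coin changes $-\ln\Lambda$ by at most $\ell$ in absolute value. The mean change is a relative entropy, bounded by $(s-s')^2/(s'(1-s'))\le\ell^2$. If $n\ell^2\le1/6$, luck requires a centered partial sum to exceed $\ln2-1/6>1/2$. This has probability at most $e^{-1/(8n\ell^2)}$. If $n\ell^2>1/6$, then $1/(8n\ell^2)<1$. In both cases,

$$p\le\exp\Big[1-\frac{\delta^2}{128\,nx^2}\Big].$$

It remains to check that

$$w(x)\le\frac{\delta^2}{128\,nx^2}+\frac\delta8(n-n_0)_+.$$

For $n\le2n_0$, the first term is at least $\delta^3/(512\alpha x^2)\ge w(x)$. For $n>2n_0$, the second is at least $\delta n/16$. The arithmetic–geometric mean inequality then makes the sum at least $\delta^{3/2}/(23x)\ge w(x)$. This proves (15).

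Given $r$ and the plan, luck at different states is independent. By (15), each state contributes a factor of at most $1+e^{w(x)}p\le4\exp[\frac\delta8(n-n_0)_+]$ to the expectation of $e^{H_k}$. Multiply these factors and average over the plan using (10). ∎

## 5 Performance Bounds

The first two theorems hold for all $N\ge2$ and $T\ge N$. Their constants do not depend on $N$, so they also hold in the thermodynamic limit.

### 5.1 A lower bound for selection rules

**Theorem 1.** *Assume (1), (3) and noisy rewards. Consider a selection rule with at most $e^{\kappa N}$ runs per policy.*

*(a) If the rule is monotone or tree-like, and $0\le\kappa\le1$, then*

$$\epsilon\ge\frac{c}{\alpha+\kappa^2\alpha^2}.$$

*(b) For every rule and every $\kappa\ge0$, we have $\epsilon\ge c\,e^{-C\kappa}/\alpha^2$.*

*Proof.* Use (L1) for part (a) and (L2) for part (b). Let $x_{\min}$ be any positive number with $x_{\min}^2\ge16\eta/\delta$. We show that

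$$\ln\Big(1+\frac1{\alpha x_{\min}}\Big)\le C\Big(\kappa+x_{\max}+\frac1{\alpha x_{\max}}\Big).\tag{16}$$

This is immediate if $2x_{\min}>x_{\max}$, so assume otherwise. We bound the winner's total luck from both sides.

Apply Lemma 1 to $Y_k=H_k-|W|\ln16$, as Lemma 4 permits. Since $\mathrm E|W|\le Nx_{\max}$ and $3\sqrt\eta\le x_{\max}$,

$$\mathrm E\,H_K\le N(\kappa+4x_{\max}).\tag{17}$$

For the other direction, fix $i$ and the means at the other states, with $\delta\le\theta_i\le1-\delta$. Define

$$e_i(x)=\Pr\nolimits_{\theta_i+x}[A^c]+\Pr\nolimits_{\theta_i-x}[A].$$

This is the sum of the two probabilities of error at margin $x$, now averaged over the plan and all coins. The law of the plan and of the other states' coins does not depend on $r_i$. We may therefore average (11), which gives

$$\Pr\nolimits_{\theta_i+x}[K\text{ is lucky at }i]\ge1-2e_i(x).$$

Also, $\int_0^{x_{\max}}x\,e_i(x)\,dx$ is at most the conditional expected contribution of state $i$ to $D(\hat\pi)$.

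Let $I=\int_{x_{\min}}^{x_{\max}}w(x)\,dx$. Integrate the last display against $w$, average over the other means, and sum over $i$. Using (3) and the fact that $w(x)/x$ decreases, we find

$$\frac1N\,\mathrm E\,H_K\ge\delta I-\frac{2w(x_{\min})}{x_{\min}}\,\eta.$$

Now $I\ge x_{\min}w(2x_{\min})\ge x_{\min}w(x_{\min})/4$. The subtracted term is therefore at most $8\eta I/x_{\min}^2\le\delta I/2$. Together with (17), this gives $I\le C(\kappa+x_{\max})$. Direct integration gives

$$I=\frac{\delta^3}{512}\ln\frac{1+1/(\alpha x_{\min})}{1+1/(\alpha x_{\max})},$$

and (16) follows.

In case (a), the right side of (16) is at most $C(\kappa+\alpha^{-1/2})$, which is bounded. Hence $x_{\min}\ge c/(\kappa\alpha+\sqrt\alpha)$. In case (b) it is at most $C(\kappa+1)$, so $x_{\min}\ge ce^{-C\kappa}/\alpha$. Let $x_{\min}^2$ decrease to $16\eta/\delta$ and apply (8). ∎

In particular, as many as $e^{N/\sqrt\alpha}$ runs of every policy still leave a monotone or tree-like rule with loss at least $c/\alpha$.

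### 5.2 Shared stacks

The rate $1/\alpha$ can be reached with the ordinary empirical return, and with no knowledge of the MDP.

**Theorem 2.** *Assume (1). With either exact or noisy rewards, the stacked Gibbs algorithm has loss $\epsilon\le C/\alpha$.*

*Proof.* The idea is that good policies read almost the same cards. Condition on $r$. To a card in stack $(i,a)$ showing reward $y$ and next state $j$, attach the residual

$$\xi=y+h_j-\mathrm E[y+h_j\mid i,a,r].$$

It has mean zero and lies in an interval of length $2/\delta$.

Let $\mathcal C^\pi$ be the set of cards read by $\pi$. As a common reference, let $\mathcal C$ consist of the first $\lfloor T\phi_i^*\rfloor$ cards of each stack $(i,a_i^*)$. Let $m^\pi$ be the size of the symmetric difference of these sets, and put

$$Z^\pi=\sum_{\mathcal C^\pi\setminus\mathcal C}\xi-\sum_{\mathcal C\setminus\mathcal C^\pi}\xi,\qquad S^\pi=\sum_{t=1}^Tg^\pi(i_t).$$

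Summing (6) along the walk gives

$$T\hat v^\pi=Tv^*+\sum_{\mathcal C}\xi+Z^\pi-S^\pi+h(i_1)-h(i_{T+1}).\tag{18}$$

The sum over $\mathcal C$ is the same for every policy.

Turn over the cards in the order that $\pi$ reads them, and then turn over the rest of $\mathcal C$. The position of each card and its coefficient in $Z^\pi$ are known before it is turned. Hence $\mathrm E[Z^\pi\mid r]=0$, and Hoeffding's inequality gives

$$\mathrm E\Big[\exp\Big(\psi Z^\pi-\frac{\psi^2m^\pi}{2\delta^2}\Big)\Bigm|r\Big]\le1\qquad\text{for all }\psi.\tag{19}$$

We will also use the fact that $L$ variables with $\mathrm E\,e^{Y}\le2$ have expected maximum at most $\ln(2L)$, however they depend on each other.

*The loss.* Since $\hat v^{\hat\pi}\ge\hat v^*$ and $S^*=0$, equation (18) gives $\mathrm E\,S^{\hat\pi}\le\mathrm E\,Z^{\hat\pi}+2/\delta$. Apply Lemma 2 with $f=\delta g^\pi/2$ and $\psi=-\delta/2$. By (7),

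$$\mathrm E\exp\Big[\frac{\delta^2}4\big(T(v^*-v^\pi)-2S^\pi\big)\Big]\le2.$$

Taking the maximum over the $2^N$ policies, we obtain

$$T\epsilon\le2\,\mathrm E\,Z^{\hat\pi}+CN.\tag{20}$$

*The unshared cards.* Let $n^\pi$ be the vector of visit counts of $\pi$. Counting stack by stack and using (1),

$$m^\pi\le\|n^\pi-T\phi^\pi\|_1+T\|\phi^\pi-\phi^*\|_1+N+\frac{2\alpha}\delta d(\pi).\tag{21}$$

The first term equals $2\max_U\sum_{i\in U}(n_i^\pi-T\phi_i^\pi)$. Apply Lemma 2 to each of the $4^N$ pairs $(\pi,U)$, with $f=\mathbf 1_U$ and $\psi=\delta/(2\sqrt\alpha)$. Since $S\le T$, this gives

$$\mathrm E\max_\pi\|n^\pi-T\phi^\pi\|_1\le CN\sqrt\alpha.$$

For the second term, let $G$ solve (5) for $\pi^*$ and $f=\mathbf 1_U$. Then

$$\phi^\pi f-\phi^*f=\phi^\pi(P^\pi-P^*)G\le\frac{d(\pi)}{\delta^2N}.$$

So the second term of (21) is at most $C\alpha\,d(\pi)$. Lemma 1 and (8) now give

$$\mathrm E\,m^{\hat\pi}\le CN(\sqrt\alpha+\alpha\sqrt\epsilon).\tag{22}$$

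*The selection bias.* Apply Lemma 1, whose proof covers exact rewards as well, to the exponent in (19). Take $\kappa=0$ and $\psi=\alpha^{-1/2}$. By (8) and (22),

$$\mathrm E\,Z^{\hat\pi}\le\frac{3N\sqrt\eta}{\psi}+\frac{\psi}{2\delta^2}\,\mathrm E\,m^{\hat\pi}\le CN(1+\sqrt{\alpha\epsilon}).$$

Substitution in (20) yields $\alpha\epsilon\le C(1+\sqrt{\alpha\epsilon})$. Hence $\alpha\epsilon$ is bounded by a constant. ∎

For the original example, the exponent $2/3$ of [17] thus becomes 1 once the walks share their samples. The stacked algorithm reads at most $2NT$ distinct cards, in place of $2^NT$ independent steps.

### 5.3 Repeated runs

Theorem 1 leaves room for improvement once $\kappa$ exceeds $\alpha^{-1/2}$. This improvement can be achieved.

**Theorem 3.** *Consider the EXPLORE/MINE MDP with noisy rewards. There are constants $\alpha_0$ and $C$, depending only on $\Delta$, with the following property. If $\alpha\ge\alpha_0$ and $\alpha^{-1/2}\ln^2\alpha\le\kappa\le1$, there are monotone, tree-like rules with at most $e^{\kappa N}$ runs per policy for which*

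$$\limsup_{N\to\infty,\ T/N\to\alpha}\epsilon\le\frac{C}{\kappa^2\alpha^2}.$$

The rules depend on $\Delta$ and are constructed in the appendix. They give each state many chances to show an unlikely streak of rewards, and spend the budget of runs mainly on close decisions.

For this example, take $\kappa=\alpha^{-b}$ with $b\ge0$. The three theorems show that the best monotone or tree-like rule has, in the thermodynamic limit, loss of order $\alpha^{-z}$ as $\alpha\to\infty$, where

$$z=\max(1,\;2-2b).$$

For $\kappa=1$, the exponent 2 is optimal among all selection rules.

## 6 Conclusions

The learning curve of Saul and Singh can be improved from $\alpha^{-2/3}$ to $\alpha^{-1}$ by sharing samples. With noisy rewards, no monotone or tree-like rule with one walk per policy improves on this rate. Going further within that class takes exponentially many walks of a policy. The obstruction is that accurate decisions require a lucky winner, while the nearly optimal policies have too little entropy to provide one.

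Several questions remain. For rules that are neither monotone nor tree-like, with one run per policy, we have shown only that the best exponent lies between 1 and 2. We do not know whether a better score reaches exponent 1 with fully independent walks. In the window $\alpha^{-1/2}<\kappa<\alpha^{-1/2}\ln^2\alpha$, our bounds differ by logarithmic factors. Finally, the lower bound does not cover searches that choose later runs from earlier rewards, or simulators that correlate the reward noise at different states.

## A Proof of Theorem 3

Constants in this appendix depend only on $\Delta$, and $\alpha$ is large.

**The loss.** By (4), the optimal value solves $\frac1N\sum_i(r_i-\Delta v^*)_+=(1-\Delta)v^*$. The law of large numbers gives $\Delta v^*\to r_c$, where $r_c=(1-\sqrt{1-\Delta^2})/\Delta\in(0,1)$ is the critical reward found in [17]. Also,

$$(1-\Delta+\Delta\mu^\pi)(v^*-v^\pi)=\frac1N\sum_i\big[(r_i-\Delta v^*)_+-a_i(r_i-\Delta v^*)\big].$$

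Therefore, writing $\hat a_i$ for the actions of $\hat\pi$,

$$\epsilon\le\frac CN\sum_i\mathrm E\Big[|r_i-r_c|\;\mathbf 1\big[\hat a_i\ne\mathbf 1[r_i>r_c]\big]\Big]+o(1).\tag{23}$$

**Paths.** At each step, draw one uniform target state for all runs, and independently order a *common jump* with probability $1-\Delta$. A run moves to the target if it explores or if a common jump is ordered. Otherwise it stays. Each path has the required law.

Put $n=\lfloor(1-\Delta)\alpha/2\rfloor$. Call a state *usable* if it is the target of at least $n$ common jumps in the first $T-1$ steps. Every run visits a usable state at least $n$ times. By the Chernoff bound, for large $N$ a state is unusable with probability at most $e^{-c\alpha}$.

**Tests.** We use a multiscale form of the tribes function [1]. Let $u_m=2^{-m}c_0\kappa$, where $c_0\le(1-r_c)/2$ is fixed below. Let $M$ be the last index with $u_M\ge10\sqrt{(\ln n)/n}$. It exists for large $\alpha$ by the assumption on $\kappa$.

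A *block of level $m$*, for $0\le m\le M$, consists of $n$ coins. It *passes* if at least $n(r_c+u_m)$ of them equal 1. Let $q_m(s)$ be the probability of this at bias $s$, and let $B$ count the ones. Then

$$\frac{d}{ds}\ln q_m(s)=\frac{\mathrm E_s[B-ns\mid\text{pass}]}{s(1-s)}\ge2nu_m\qquad\text{for }0<s\le r_c+\frac{u_m}2.\tag{24}$$

We also have

$$e^{-Cnu_m^2}\le q_m(r_c)\le e^{-2nu_m^2}\le n^{-200}.\tag{25}$$

The upper bound is Hoeffding's inequality. For the lower bound, apply the standard binomial estimate

$$\Pr\nolimits_s[B=j]\ge\frac1{n+1}\exp\Big[-\frac{n(j/n-s)^2}{s(1-s)}\Big]$$

at $s=r_c$ and $j=\lceil n(r_c+u_m)\rceil$, and use $nu_m^2\ge100\ln n$.

Give each state $L_m=\lceil8^{-m}/q_m(r_c)\rceil$ blocks of each level $m$, all disjoint. Since $8^{-m}\ge n^{-3/2}$, equation (25) gives $8^{-m}\le L_mq_m(r_c)\le2\cdot8^{-m}$.

A level *passes* if one of its blocks does. It passes with probability at most $L_mq_m(s)$ and fails with probability at most $1/(L_mq_m(s))$. By (24) and the monotonicity of $q_m$, for $x>0$,

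$$\Pr\nolimits_{r_c-x}[\text{level }m\text{ passes}]\le2\cdot8^{-m}e^{-2nu_mx},\tag{26}$$

$$\Pr\nolimits_{r_c+x}[\text{level }m\text{ fails}]\le\min(1,\,8^me^{-2nu_mx})+n^{-98}.\tag{27}$$

**Runs and scores.** At each state, designate one block of level $M$ as the *default*, with price $-\ln(1-1/n)\le2/n$. Every other block of level $m$ has price $\ln[n(M+1)L_m]\le Cnu_m^2$. The sum of $e^{-\text{price}}$ over the blocks of one state is at most 1.

A run consists of a policy and a choice of one block at each state, with total price at most $\kappa N$. There are therefore at most $e^{\kappa N}$ runs per policy.

At a mined state, a run reads its chosen block in order on the first $n$ visits, and private coins afterwards. If all its mined states are usable and their chosen blocks pass, its score is the number of mined states. Otherwise its score is $-1$. This rule is monotone and tree-like.

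**The winner.** Consider the following choice of blocks. At each state, take the default if it passes or if no block passes. Otherwise take a passing block of the largest passing level.

A level $m<M$ is taken only if it passes and level $m+1$ fails. Integrating (26) and (27) over the uniform mean shows that this has probability at most $C(m+1)/(nu_m)$.

A nondefault block of level $M$ is taken with probability at most $4u_M$. Indeed, means below $r_c$ contribute at most $1/(nu_M)\le u_M$, by (26). Means in $[r_c,r_c+2u_M]$ contribute at most $2u_M$. Above that range, the default fails with probability at most $e^{-2nu_M^2}\le u_M$.

The expected price at one state is thus at most

$$\frac2n+C\sum_m(m+1)u_m+Cnu_M^3\le C_1\big(c_0\kappa+n^{-1/2}\ln^{3/2}n\big),$$

where $C_1$ does not depend on $c_0$. Choose $c_0\le1/(2C_1)$. For large $\alpha$, the expected price is then less than $\kappa$.

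The prices at different states are independent and identically distributed. With probability tending to 1, this choice of blocks is therefore within the budget.

Let $\Pi$ be the set of usable states at which some block passes. When the choice is within the budget, some run mines exactly $\Pi$ and scores $|\Pi|$. Every run with a nonnegative score mines a subset of $\Pi$. Hence the winner mines exactly $\Pi$.

Finally, substitute in (23). Use (26) for wrongly mined states, and (27) with $m=0$ for wrongly omitted usable states. This gives

$$\limsup\epsilon\le C\Big[e^{-c\alpha}+\sum_{m\ge0}\frac{8^{-m}}{(nu_m)^2}+n^{-98}\Big]\le\frac{C}{\kappa^2\alpha^2}.\qquad∎$$

The construction also shows why Theorem 1 needs noise. With exact rewards, use the same paths and score, one run per policy, and the test $r_i>r_c$. Only unusable states then contribute to (23), so the limiting loss is exponentially small in $\alpha$.
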